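# The Price of Dropping the Lipschitz Assumption: Dimension-dependent Optimal Rates for Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subgradients are needed to minimize a convex function that has only a modulus of continuity $\omega$ on a convex set of diameter one in $\mathbb R^n$. A step-size that does not use $\omega$ reaches error $\frac nt\,\omega(\sqrt t/n)$ after $t\leqslant n$ queries, up to logarithms. We prove matching lower bounds for every modulus in the $\ell_1$ norm, and for $\alpha$-Hölder functions in the Euclidean norm when $t\leqslant n^{\alpha/2}$ or $t\geqslant n^{1-\alpha/2}$. For Hölder functions, fixed accuracy costs a positive but sublinear power of $n$. No modulus weaker than Lipschitz allows a dimension-free rate.

## 1 Introduction

Consider the problem
$$x^*\in\operatorname{argmin}_{x\in\mathcal X}f(x),$$
in which $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter at most $R$, and $f:\mathcal X\to\mathbb R$ is convex. Write $\partial f(x)$ for the set of all $g$ with $f(y)\geqslant f(x)+g^T(y-x)$ for every $y\in\mathcal X$. The projected subgradient method (PSG) repeats
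$$x_{s+1}=\operatorname{argmin}_{x\in\mathcal X}\|x-(x_s-\eta_sg_s)\|_2,\qquad g_s\in\partial f(x_s).$$
When $\|g_s\|_2\leqslant L$, it attains error $RL/\sqrt t$, and no method has a better order in high dimension [3, 4].

Xia, Zhang and Zhu [1] proposed step-sizes that need no bound $L$ and give
$$f\Big(\frac1t\sum_{s=1}^tx_s\Big)-f(x^*)\leqslant\frac{3R}{2\sqrt t}\max_{s\leqslant t}\|g_s\|_2.\tag{1}$$
Their later work [2] handles missing boundary subgradients and asks how far beyond Lipschitz continuity subgradient methods remain provably convergent. The right side of (1) is known only after the run. We ask what can be guaranteed in advance under the following assumption.

**Assumption 1.** For all $x,y\in\mathcal X$, $|f(x)-f(y)|\leqslant\omega(\|x-y\|)$. Here $\omega\not\equiv0$ is continuous, concave and nondecreasing on $[0,\infty)$, and $\omega(0)=0$.

Every continuous $f$ has such a modulus. By concavity, $\omega(r)/r$ is nonincreasing and
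$$\omega(\rho)\min\{1,r/\rho\}\leqslant\omega(r)\leqslant\omega(\rho)(1+r/\rho),\qquad r\geqslant0,\ \rho>0.\tag{2}$$

**Example 1.** The function $-\sqrt x$ on $[0,1]$, which motivates [1], has $\omega(r)=\sqrt r$. The function $-\sqrt{1-\|x\|_2^2}$ on the unit ball has $\omega(r)=\sqrt{2r}$. Neither extends to a finite convex function on the whole space.

Earlier guarantees for such functions are of three kinds.

- The normalized subgradient method attains $\omega(R/\sqrt t)$ by an argument of Shor [4, 5]. That argument evaluates $f$ at a point that may be infeasible, so it needs the modulus outside $\mathcal X$ too.
- Radial methods [6] need no modulus, but their bounds depend on an inner radius, which may be arbitrarily small.
- Cutting-plane methods [3] and Nesterov's barrier subgradient method [7] cover every $\mathcal X$. In general their guarantees become nontrivial only after about $n$ queries.

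These results leave the large-scale regime $t\ll n$ open on general sets. Our main contribution is to show that this regime is governed by the rate
$$\frac nt\,\omega\Big(\frac{R\sqrt t}{n}\Big).\tag{3}$$
The dimension cancels from (3) when $\omega$ is linear. Section 2 gives a method that attains (3) up to logarithms. Section 3 proves lower bounds for all methods. They match (3), except in one window of $t$ in the Euclidean case, where a gap remains.

## 2 A Barrier-normalized Step-size

Fix a norm $\|\cdot\|$ and assume that $\mathcal X$ is not a single point. Derivatives are taken within the affine hull of $\mathcal X$.

Let $\psi$ be differentiable and $1$-strongly convex for this norm. Choose $R\geqslant\operatorname{diam}\mathcal X$ so that $0\leqslant\psi\leqslant R^2/2$ on $\mathcal X$. For the Euclidean norm we take $\psi(x)=\frac12\|x-x_0\|_2^2$ with $x_0\in\mathcal X$.

Let $B$ be a $\nu$-self-concordant barrier for $\mathcal X$, where $\nu\geqslant1$. One with $\nu=n$ always exists [9]. For $x,y\in\operatorname{ri}\mathcal X$, put $\|h\|_x^2=h^T\nabla^2B(x)h$. We use three standard facts [4, 8]:

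- **(B1)** $x+h\in\mathcal X$ whenever $\|h\|_x\leqslant1$.
- **(B2)** $B(y)-B(x)-\nabla B(x)^T(y-x)\geqslant r-\log(1+r)$, where $r=\|y-x\|_x$.
- **(B3)** $B((1-\delta)w+\delta x)\leqslant B(x)+\nu\log(1/\delta)$ for $w\in\mathcal X$ and $0<\delta\leqslant1$.

Set
$$\Phi=B+\frac{\nu}{R^2}\psi,\qquad D(y,x)=\Phi(y)-\Phi(x)-\nabla\Phi(x)^T(y-x).$$
Start from $x_1=\operatorname{argmin}\Phi$. Given $g_s\in\partial f(x_s)$, define
$$V_s(\eta)=\max_{y\in\operatorname{ri}\mathcal X}\{\eta\, g_s^T(x_s-y)-D(y,x_s)\}.$$
Choose $\eta_s>0$ by
$$V_s(\eta_s)=\nu/s,\tag{4}$$
and let $x_{s+1}$ be the corresponding maximizer. The output is $\bar x_t=\sum_{s\leqslant t}\eta_sx_s/\sum_{s\leqslant t}\eta_s$.

The barrier keeps the iterates in $\operatorname{ri}\mathcal X$, where subgradients exist. If $g_s^Ty$ is constant on $\mathcal X$, then $x_s$ is optimal and we return it. Otherwise $V_s$ is finite, convex, nonnegative and unbounded on $[0,\infty)$, with $V_s(0)=0$. It is therefore nondecreasing, and (4) has a unique solution.

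We first state the Hölder case. It follows from Theorem 2 below.

**Theorem 1.** *Let Assumption 1 hold in the Euclidean norm with $\omega(r)=Hr^\alpha$, $0<\alpha\leqslant1$, and take $\nu=n$. For every $t\leqslant n$, step-size (4) gives*
$$f(\bar x_t)-f(x^*)\leqslant(4+3\log t)\,HR^\alpha\,\frac{n^{1-\alpha}}{t^{1-\alpha/2}}.$$

**Remark 1.** The method does not use $\omega$, the horizon or function values. Without the barrier and the constraint, (4) is the normalized step of length $R\sqrt{2/s}$. We count queries only, and the subproblems may be expensive for a general $\mathcal X$.

**Remark 2.** Barriers serve as regularizers in [7, 10], and a barrier is added to a second regularizer in [11]. For $t<\nu$, our analysis relies on letting the steps leave the ellipsoid in (B1), where $\psi$ still controls them.

**Theorem 2.** *Let Assumption 1 hold in any norm, and put*
$$\rho_t=R\min\Big\{\frac{\sqrt t}{\nu},\frac1{\sqrt\nu}\Big\},\qquad L_t=\frac{\omega(\rho_t)}{\rho_t}.$$
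*For every $t\geqslant1$, step-size (4) gives*
$$f(\bar x_t)-f(x^*)\leqslant(4+3\log t)\frac{RL_t}{\sqrt t}.\tag{5}$$

*Proof.* We first bound $\eta_s$ from below for $s\leqslant t$. Take $y\in\operatorname{ri}\mathcal X$ with $y\ne x_s$, and put $r=\|y-x_s\|_{x_s}$. By (B1), the point $x'=x_s+(x_s-y)/r$ lies in $\mathcal X$. Hence
$$\begin{aligned}
g_s^T(x_s-y)&=r\,g_s^T(x'-x_s)\leqslant r\,(f(x')-f(x_s))\\
&\leqslant r\,\omega(\|x_s-y\|/r)&&\text{(by Assumption 1)}\\
&\leqslant\omega(\rho_t)\,r+L_t\|x_s-y\|.&&\text{(by (2))}
\end{aligned}$$
Let $\bar\eta=\nu/(2RL_t\sqrt t)$ and $\zeta=\bar\eta\,\omega(\rho_t)=\nu\rho_t/(2R\sqrt t)$. The definition of $\rho_t$ gives $\zeta\leqslant\frac12$ and $\zeta^2\leqslant\nu/(4t)$. By (B2) and the strong convexity of $\psi$,
$$\begin{aligned}
V_s(\bar\eta)&\leqslant\sup_{r\geqslant0}\{\zeta r-r+\log(1+r)\}+\sup_{w\geqslant0}\Big\{\bar\eta L_tw-\frac{\nu w^2}{2R^2}\Big\}\\
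&=-\zeta-\log(1-\zeta)+\frac{\nu}{8t}\leqslant\zeta^2+\frac{\nu}{8t}<\frac\nu s.
\end{aligned}$$
Thus $\eta_s\geqslant\bar\eta$.

Now let $u=(1-\delta)x^*+\delta x_1$ with $\delta=1/\sqrt t$. The function maximized in $V_s(\eta_s)$ is $-\Phi$ plus an affine function, and its derivative vanishes at $x_{s+1}$. Therefore
$$\eta_sg_s^T(x_s-u)-D(u,x_s)=\frac\nu s-D(u,x_{s+1}).$$
By (B3), $D(u,x_1)=\Phi(u)-\Phi(x_1)\leqslant\frac\nu2(1+\log t)$. Summing over $s$ and using convexity, we obtain
$$f(\bar x_t)-f(u)\leqslant\frac{\sum_{s\leqslant t}\eta_sg_s^T(x_s-u)}{\sum_{s\leqslant t}\eta_s}\leqslant\frac{\frac32\nu(1+\log t)}{t\bar\eta}=3(1+\log t)\frac{RL_t}{\sqrt t}.$$
Finally, $f(u)-f(x^*)\leqslant\delta\,\omega(R)\leqslant RL_t/\sqrt t$, because $\rho_t\leqslant R$. Adding the two bounds proves (5). ∎

**Remark 3.** Bound (5) has the form of (1), with the observed subgradient norms replaced by the slope of $\omega$ at scale $\rho_t$. For $t\leqslant\nu=n$, the quantity $RL_t/\sqrt t$ equals (3).

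**Remark 4.** For a set of $\ell_1$-diameter at most one and $n\geqslant3$, the standard choice is $\psi(x)=\frac{e^2}2(\log n)\|x-x_0\|_{1+1/\log n}^2$. It gives $R=e\sqrt{\log n}$.

## 3 A Family of Hard Instances

An *instance* is a convex $f$ satisfying Assumption 1, together with a choice of subgradient wherever one exists. A *method* knows $\mathcal X$, $\omega$ and $t$. It queries $t$ points of $\mathcal X$ adaptively, receives the value and the chosen subgradient at each, and returns a point of $\mathcal X$. Its computation is unrestricted.

For $\ell\in\{1,2\}$, define
$$E_\ell^{\rm det}(n,t)=\sup_{\mathcal X}\ \inf_{\text{method}}\ \sup_{\text{instance}}\ \big(f(\text{output})-f(x^*)\big).$$
Here $\mathcal X\subset\mathbb R^n$ has diameter at most one, distances are measured in $\|\cdot\|_\ell$, and methods are deterministic. Allowing randomized methods and taking the expected error defines $E_\ell^{\rm rand}\leqslant E_\ell^{\rm det}$.

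Below, $c$ and $C$ denote positive absolute constants, and $\lesssim,\gtrsim$ hide a factor $C\log^Cn$. Put
$$U(n,t)=\min\Big\{\omega(1),\ \frac nt\,\omega\Big(\frac{\sqrt t}{n}\Big)\Big\}.$$
The next three statements are proved after the more general Theorem 4.

**Theorem 3.** *Let $n\geqslant3$ and $1\leqslant t\leqslant cn/\log^5n$. Then $E_1^{\rm det}(n,t)\lesssim U(n,t)$ and $E_2^{\rm det}(n,t)\lesssim U(n,t)$. Moreover:*

*(a) For every modulus $\omega$, $E_1^{\rm rand}(n,t)\gtrsim U(n,t)$.*

*(b) For $\omega(r)=r^\alpha$ with $0<\alpha<1$,*
$$E_2^{\rm rand}(n,t)\gtrsim U(n,t)\ \text{ if } t\geqslant n^{1-\alpha/2},\qquad E_2^{\rm det}(n,t)\gtrsim U(n,t)\ \text{ if } t\leqslant n^{\alpha/2}.$$

*(c) For the same $\omega$ and every $t\leqslant n^{1-\alpha/2}$,*
$$E_2^{\rm rand}(n,t)\gtrsim\min\big\{1,\ n^{(1-\alpha)(2+\alpha)/4}/\sqrt t\big\}.$$

**Corollary 1 (fixed accuracy).** *Consider the Euclidean norm and $\omega(r)=r^\alpha$ with $0<\alpha<1$. Put*
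$$\kappa=\frac{2(1-\alpha)}{2-\alpha},\qquad\kappa'=\frac{(1-\alpha)(2+\alpha)}2.$$
*Any fixed accuracy is reached with $O(n^\kappa\log^2n)$ queries. Conversely, for every $\delta>0$ there is a fixed accuracy such that, for all large $n$:*

- *randomized methods need at least $n^{\kappa'-\delta}$ queries;*
- *if $\alpha\geqslant3-\sqrt5$, deterministic methods need at least $n^{\kappa-\delta}$ queries.*

**Corollary 2 (dimension-free rates).** *Let $L=\lim_{r\downarrow0}\omega(r)/r\in(0,\infty]$. For every $t\geqslant1$,*
$$c\min\Big\{\omega(1),\frac L{\sqrt t}\Big\}\leqslant\sup_nE_2^{\rm rand}(n,t)\leqslant\sup_nE_2^{\rm det}(n,t)\leqslant\min\Big\{\omega(1),\frac L{\sqrt t}\Big\}.$$

**Remark 5.** The exponent $\kappa$ is exact for deterministic methods when $\alpha\geqslant3-\sqrt5\approx0.764$. For all $\alpha$, $\kappa-\kappa'<0.06$. For the square-root modulus of Example 1, the exponent lies between $5/8$ and $2/3$.

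**Remark 6.** If $L=\infty$, the error stays above $c\,\omega(1)$ in high dimension, even when $\omega(r)$ behaves like $r\log(1/r)$. Thus the rate $\omega(R/\sqrt t)$ of the normalized method is out of reach for every method when the modulus holds only on $\mathcal X$. On our instances, the method of [1] must encounter subgradients of norm at least $c\,\omega(1)\sqrt t$, by (1).

**Theorem 4.** *There are absolute constants $C_0,c>0$ with the following property. Let $n\geqslant3$, let $t,J,q$ be positive integers, and let $a,\tau\in(0,1]$. Put*
$$\Lambda=C_0J^4n^{1/J}\log n,\qquad b=\frac1\tau+t(q-1).$$
*Put $\sigma=1$ if $\ell=1$, and $\sigma=\sqrt\tau$ if $\ell=2$. If $n\geqslant\Lambda tb/a^2$, then*
$$E_\ell^{\rm det}(n,t)\geqslant\frac{cQ}{\sqrt J},\qquad Q=\min\Big\{\omega(1),\ \frac{\omega(a\tau/\sqrt t)}{a\tau},\ \frac qa\,\omega(\sigma)\Big\}.\tag{6}$$
*When $q=1$, the same bound holds for $E_\ell^{\rm rand}(n,t)$.*

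The construction starts from a steep function that hides a word $v$ and releases little information per query, as in classical lower bounds [3, 12]. It has two further ingredients.

First, a gentle linear function cuts off the steep one after a tiny drop. This enforces the modulus, but the gradient of the gentle function would reveal $v$. We build it from nearly orthogonal vectors, shifted so that their errors have one sign. That device was suggested by the contrast between symmetric and non-symmetric bodies in polytope approximation [13, 14].

Second, we use $J$ versions of the gentle function and a convex mask, so that none of them is active at any query.

*Proof.* Set
$$A=n^{1/J},\qquad\Delta=\frac a{16J},\qquad\lambda=\frac{2\Delta}q,\qquad\gamma=4\Delta\tau,$$
$$T=4Jt,\qquad K=\lceil2A/\gamma\rceil,\qquad N=\lceil Ab\rceil,\qquad d=\lceil4T\Delta^{-2}\log n\rceil.$$
Since $1/(a\tau)\leqslant b/a^2$,
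$$n_0:=JN(d+1)+TK\leqslant CJ^4A(\log n)\,tb/a^2.$$
For $C_0$ large enough, the hypothesis therefore gives $3n_0\leqslant n$ and $8t\leqslant n$. In particular, $TK\leqslant n$. We write $[K]=\{1,\dots,K\}$.

**Step 1: the feasible set.** There are Euclidean unit vectors $\xi_v\in\mathbb R^d$, indexed by $v\in[K]^T$, with
$$|\xi_v^T\xi_w|\leqslant\Delta\qquad(v\ne w).\tag{7}$$
To see this, draw them independently from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair violates (7) with probability at most $2e^{-d\Delta^2/2}\leqslant2K^{-2T}$. There are fewer than $K^{2T}/2$ pairs.

For $v\in[K]^T$ and $h\in[N]^J$, define the point $e(v,h)=(p,y,z)\in\mathbb R^{n_0}$ by
$$p_{j,i}=\mathbf 1[h_j=i],\qquad y_{j,i}=\mathbf 1[h_j=i]\,\xi_v\qquad(j\in[J],\ i\in[N]),$$
$$z_{k,i}=\mathbf 1[v_k=i]\qquad(k\in[T],\ i\in[K]).$$
On the convex hull of these points, every row of $p$ and of $z$ is a probability vector.

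Let $\mathcal X$ be the image of this hull under the following injective linear map, padded with zeros to reach $\mathbb R^n$.

- For $\ell=2$, use $I(p,y,z)=\frac13(p/\sqrt J,\ y/\sqrt J,\ z/\sqrt T)$. The squared diameter is at most $(2+4+2)/9$.
- For $\ell=1$, use $\big(p/(4J),\ \frac12WI(p,y,z)\big)$. Here $W:\mathbb R^{n_0}\to\mathbb R^{2n_0}$ is linear and satisfies $c\|w\|_2\leqslant\|Ww\|_1\leqslant\|w\|_2$ for all $w$. Such a map exists by Kashin's theorem [15]. The diameter is at most $\frac12+\frac12$.

Using a fixed left inverse, we regard $p,y,z$ as linear functions of $x\in\mathbb R^n$. For $x,x'\in\mathcal X$ at distance $r$, write $\delta p=p(x)-p(x')$, and similarly for other functions. There is an absolute constant $C_1\geqslant4$ with
$$\|\delta p\|_2,\ \|\delta y\|_2\leqslant C_1\sqrt J\,r,\qquad\|\delta z\|_2\leqslant C_1\sqrt T\,r.\tag{8}$$
For $\ell=1$ we also have $\|\delta p\|_1\leqslant4Jr$.

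**Step 2: the functions.** Fix $(v,h)$ and define
$$u(x)=\min_{k\in[T]}z_{k,v_k},\qquad G_j(x)=\Delta\,p_{j,h_j}-\xi_v^Ty_{j,h_j},\qquad\phi_j=\max\{\gamma-u,\ G_j\}.$$
On $\mathcal X$ we have
$$-u\leqslant G_j\leqslant2\Delta\,p_{j,h_j}.\tag{9}$$
Indeed, (9) consists of the linear inequalities $-z_{k,v_k}\leqslant G_j\leqslant2\Delta p_{j,h_j}$, so it suffices to check them at each $e(w,h')$:

- If $h_j'\ne h_j$, then $G_j=0$.
- If $h_j'=h_j$ and $w\ne v$, then $0\leqslant G_j\leqslant2\Delta$ by (7).
- If $h_j'=h_j$ and $w=v$, then $G_j=\Delta-1$ and every $z_{k,v_k}$ equals $1$.

For $S\subset[J]\times[N]$, put $M_S(x)=\lambda\sum_{(j,i)\in S}(p_{j,i}-\tau)$. The *mask* is
$$M(x)=\max_SM_S(x)=\lambda\sum_{j,i}(p_{j,i}-\tau)_+.$$
The maximum is attained at $S(x)=\{(j,i):p_{j,i}>\tau\}$. This set contains at most $1/\tau$ pairs for each $j$.

Let $\mathcal P$ be any nonempty family of pairs $(S,j)$ with $|S|\leqslant J/\tau$ and $j\in[J]$. Define the convex function
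$$F=\max_{(S,j)\in\mathcal P}\,(M_S+\phi_j).$$
At the image of $e(v,h)$ we have $M_S\leqslant\lambda J\leqslant\frac18$ and $\phi_j=\max\{\gamma,\Delta\}-1\leqslant-\frac34$. Hence
$$\min_{\mathcal X}F\leqslant-\tfrac12.\tag{10}$$

**Step 3: the modulus.** By (9), $G_j\leqslant\phi_j\leqslant G_j+\gamma$ on $\mathcal X$. Also $|\delta\phi_j|\leqslant\max\{|\delta G_j|,|\delta u|\}$. Combining these facts with (8) and $\gamma\leqslant a\tau$ gives
$$|\delta\phi_j|\leqslant|\delta G_j|+\min\{\gamma,|\delta u|\}\leqslant2C_1\sqrt J\,\big(r+\min\{a\tau,\sqrt t\,r\}\big).$$

The sum $\sum_Sp_{j,i}$ takes values in $[0,J]$. Its increment is at most $\sqrt{J/\tau}\,\|\delta p\|_2$, and also at most $\|\delta p\|_1$. In either norm, therefore,
$$|\delta M_S|\leqslant\lambda J\min\{1,C_1r/\sigma\}\leqslant C_1\frac aq\min\{1,r/\sigma\}.$$
Taking a maximum preserves a common bound on increments. Since $r\leqslant1$, applying (2) to each of the three terms yields
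$$|\delta F|\leqslant2C_1\sqrt J\Big(r+a\tau\min\Big\{1,\frac{r\sqrt t}{a\tau}\Big\}+\frac aq\min\Big\{1,\frac r\sigma\Big\}\Big)\leqslant\frac{6C_1\sqrt J}{Q}\,\omega(r).$$
Thus $f=\varepsilon F$ satisfies Assumption 1 with $\varepsilon=Q/(6C_1\sqrt J)$, for all $v$, $h$ and $\mathcal P$.

**Step 4: a run on a decoy.** Fix a deterministic method, extended arbitrarily to all sequences of answers. Draw $v$ and $h$ independently and uniformly. Run the method on $\varepsilon F_0$, where
$$F_0=M+\gamma-u.$$
At a query $x$, return the value and gradient of the affine function
$$\varepsilon\,(M_{S(x)}+\gamma-z_{k,v_k}),\tag{11}$$
where $k$ is the first index attaining $u(x)$. Let $x_1,\dots,x_t$ be the queries and $x_{t+1}$ the output. They do not depend on $h$.

Fix $x\in\mathcal X$. Each row of $z(x)$ has at most $2/\gamma\leqslant K/A$ entries above $\gamma/2$, so
$$\Pr\{u(x)>\gamma/2\}\leqslant A^{-T}=n^{-4t}.$$
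Given the query, answer (11) is determined by $(k,v_k)$, which has at most $TK\leqslant n$ values. Over all $v$, the method can therefore produce at most $\sum_{s=0}^tn^s\leqslant2n^t$ different points. By a union bound, with probability at least $1-2n^{-3t}\geqslant\frac34$,
$$u(x_s)\leqslant\gamma/2,\qquad s=1,\dots,t+1.\tag{12}$$

**Step 5: hiding the functions $G_j$.** Write $S_s=S(x_s)$. Call $(j,i)$ *bad for $s$* if it belongs to $S_s$, or if for some $s'\leqslant t+1$,
$$2\Delta\,(p_{j,i}(x_{s'})-\tau)>M(x_{s'})-M_{S_s}(x_{s'}).\tag{13}$$
Fix $s$ and $s'$, and denote the right side of (13) by $\Gamma$. From the definition of $M$,
$$\Gamma\geqslant\lambda\sum_{(j,i)\notin S_s}(p_{j,i}(x_{s'})-\tau)_+\geqslant0.$$
If $q$ pairs outside $S_s$ satisfied (13), we would get $\Gamma>\lambda q\Gamma/(2\Delta)=\Gamma$. So at most $q-1$ such pairs exist, and there are none when $s'=s$.

For each $s$ and $j$, at most $1/\tau+t(q-1)=b$ indices $i$ therefore make $(j,i)$ bad for $s$. The badness of a pair depends on $v$ but not on $h$. Hence all $J$ pairs $(j,h_j)$ are bad for $s$ with probability at most $(b/N)^J\leqslant1/n$. Since $(t+1)/n\leqslant\frac14$, the following holds together with (12) with probability at least $\frac12$:
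$$\text{for each } s\leqslant t+1 \text{ there is } j_s \text{ such that } (j_s,h_{j_s}) \text{ is not bad for } s.\tag{14}$$

**Step 6: replacing the decoy.** Suppose that (12) and (14) hold, and take $\mathcal P=\{(S_s,j_s):s\leqslant t+1\}$. This family has two properties.

- **(P1)** Every $S_s$ occurs in some member of $\mathcal P$.
- **(P2)** For all $(S,j)\in\mathcal P$ and all $s\leqslant t+1$,
$$M_S(x_s)+2\Delta\,(p_{j,h_j}(x_s)-\tau)\leqslant M(x_s).$$

For $(S,j)\in\mathcal P$, it follows that
$$\begin{aligned}
M_S(x_s)+G_j(x_s)&\leqslant M(x_s)+2\Delta\tau&&\text{(by (9) and (P2))}\\
&=M(x_s)+\gamma/2\leqslant F_0(x_s).&&\text{(by (12))}
\end{aligned}$$
Also $M_S+\gamma-u\leqslant F_0$ everywhere. Hence $F(x_s)\leqslant F_0(x_s)$.

By (P1), the affine function (11) associated with $x_s$ lies below $f=\varepsilon F$. It equals $\varepsilon F_0(x_s)$ at $x_s$. So $f(x_s)=\varepsilon F_0(x_s)$, and every decoy answer in the run is a correct value and subgradient of $f$.

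Let the oracle of $f$ return the decoy answer wherever that answer is correct, and any correct answer elsewhere. The method then has the same run on $f$ as on the decoy. By (12), $f(x_{t+1})\geqslant0$. By (10), the error is at least $\varepsilon/2$. This proves (6).

**Step 7: randomized methods.** Let $q=1$, so that $\lambda=2\Delta$. Use instead
$$\mathcal P=\{(S,j):|S|\leqslant J/\tau,\ (j,h_j)\notin S\}.$$
Property (P1) follows from (14). Property (P2) always holds, since its left side is $M_{S\cup\{(j,h_j)\}}(x_s)$.

Now $f$ and its oracle depend only on $(v,h)$, and not on the method. By Steps 4–6, every deterministic method has expected error at least $\varepsilon/4$ on this random instance. Averaging over the internal randomness of a randomized method completes the proof. ∎

To apply Theorem 4, put $m=n/(2\Lambda)$ and let $t\leqslant m$. The hypothesis becomes $tb/a^2\leqslant2m$. We use three choices of parameters.

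**Choice 1.** Take $a=q=1$ and $\tau=t/m$. Then $tb/a^2=m$ and
$$Q=\min\{U(m,t),\ \omega(\sigma)\}.\tag{15}$$

**Choice 2** ($\ell=2$, $\omega(r)=r^\alpha$). Take $a=1$, $\tau=t/m$ and $q=\lceil m/t^2\rceil$. Then $tb/a^2\leqslant2m$ and
$$q\,\omega(\sigma)\geqslant m^{1-\alpha}t^{\alpha/2-1}\cdot\frac{m^{\alpha/2}}t.$$
Hence
$$Q\geqslant U(m,t)\min\{1,\ m^{\alpha/2}/t\}.\tag{16}$$

**Choice 3** ($\ell=2$, $\omega(r)=r^\alpha$, $t\leqslant m^{1-\alpha/2}$). Take $q=1$, $\tau=m^{-\alpha/2}$ and $a=\sqrt{t/(m\tau)}\leqslant1$. Then $tb/a^2=m$ and $a\tau/\sqrt t=m^{-(2+\alpha)/4}$. The last two terms in (6) coincide, and
$$Q=\min\{1,\ m^{\kappa'/2}/\sqrt t\}.\tag{17}$$

*Proof of Theorem 3.* Every feasible point has error at most $\omega(1)$. Together with Theorem 2 and Remarks 3 and 4, this gives the upper bounds.

For the lower bounds take $J=\lceil\log n\rceil$. Then $\Lambda\leqslant C\log^5n$, so $t\leqslant m$ and $m\gtrsim n$. It follows that $U(m,t)\geqslant(m/n)U(n,t)\gtrsim U(n,t)$.

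Part (a) is (15) with $\sigma=1$.

In the Euclidean Hölder case, $\omega(\sigma)=(t/m)^{\alpha/2}$. This is at least $m^{1-\alpha}t^{\alpha/2-1}$ whenever $t\geqslant m^{1-\alpha/2}$, so (15) gives the first claim of (b). The second claim follows from (16).

Part (c) is (17) when $t\leqslant m^{1-\alpha/2}$. For $m^{1-\alpha/2}<t\leqslant n^{1-\alpha/2}$, use (15) and
$$m^{1-\alpha}t^{\alpha/2-1}\geqslant\frac{m^{1-\alpha}\,n^{-(1-\alpha)(2-\alpha)/4}}{\sqrt t}\gtrsim\frac{n^{\kappa'/2}}{\sqrt t}.\qquad∎$$

*Proof of Corollary 1.* The upper bound follows from Theorem 1. For the lower bounds, assume $\delta<1$ and fix $J>1/\delta$. Then $m\geqslant n^{1-\delta}$ for large $n$.

Since $\kappa'\leqslant1-\alpha/2$, (17) gives $Q=1$ at $t=\lfloor m^{\kappa'}\rfloor$. The condition $\alpha\geqslant3-\sqrt5$ is equivalent to $\kappa\leqslant\alpha/2$, and under it (16) gives $Q=1$ at $t=\lfloor m^\kappa\rfloor$. In both cases the error is at least $c/\sqrt J$, which does not depend on $n$. ∎

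*Proof of Corollary 2.* Take $J=2$, $q=1$ and $a=\sqrt\tau$. For fixed $t$ and $\tau$, the hypothesis of Theorem 4 holds for all large $n$. The third term of $Q$ is $\omega(\sqrt\tau)/\sqrt\tau\geqslant\omega(1)$. The second tends to $L/\sqrt t$ as $\tau\downarrow0$. This proves the lower bound.

For the upper bound, suppose $L<\infty$. At a point of $\operatorname{ri}\mathcal X$, the component of any subgradient along the affine hull has norm at most $L$. Run PSG with step-size $1/(L\sqrt t)$ on a homothetic copy of $\mathcal X$ inside $\operatorname{ri}\mathcal X$, and let the ratio of the homothety tend to one. The error bound tends to $L/\sqrt t$. ∎

Table 1 collects the bounds of Theorem 3.

**Table 1.** Minimax error up to logarithmic factors, for $t\leqslant cn/\log^5n$.

| Norm and modulus | Range of $t$ | Lower bound | Covers randomized methods | Matched by step-size (4) |
|---|---|---|---|---|
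| $\ell_1$, any $\omega$ | all | $U(n,t)$ | ✓ | ✓ |
| $\ell_2$, $r^\alpha$ | $t\leqslant n^{\alpha/2}$ | $U(n,t)$ | open | ✓ |
| $\ell_2$, $r^\alpha$ | $n^{\alpha/2}<t<n^{1-\alpha/2}$ | $\min\{1,n^{\kappa'/2}/\sqrt t\}$ | ✓ | open |
| $\ell_2$, $r^\alpha$ | $t\geqslant n^{1-\alpha/2}$ | $U(n,t)$ | ✓ | ✓ |

## Conclusion

On general convex sets, weakening Lipschitz continuity to any other modulus forces the rate to depend on the dimension. In the large-scale regime, the Lipschitz constant is replaced by the slope of the modulus at scale $R\sqrt t/n$, and a single step-size attains the resulting rate for all moduli. Up to logarithms, this rate is optimal in the $\ell_1$ norm and in two ranges of the Euclidean Hölder case.

We have not determined the Euclidean rate for $n^{\alpha/2}<t<n^{1-\alpha/2}$, so the fixed-accuracy exponent for $\alpha<3-\sqrt5$ is known only to within $0.06$. Whether randomization helps for $t\leqslant n^{\alpha/2}$ is also open.

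## References

[1] Y. Xia, Y. Zhang, Z. Zhu. Lipschitz-free projected subgradient method with time-varying step-size. arXiv:2410.22336 (2024).

[2] Z. Zhu, Y. Zhang, Y. Xia. Subgradient gliding method for nonsmooth convex optimization. arXiv:2602.14139 (2026).

[3] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

[4] Y. Nesterov. *Lectures on Convex Optimization.* Springer (2018).

[5] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM J. Optim.* 29 (2019).

[6] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.* 26 (2016).

[7] Y. Nesterov. Barrier subgradient method. *Math. Program.* 127 (2011).

[8] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM (1994).

[9] Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.* 46 (2021).

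[10] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT (2008).

[11] S. Bubeck, M. B. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT (2018).

[12] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory* 63 (2017).

[13] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* (2014).

[14] H. Huang, M. Rudelson. Hardness of approximation of centered convex bodies by polytopes. Preprint.

[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
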